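\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\I}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\sL}{\mathscr L}
\newcommand{\ep}{\varepsilon}
\newcommand{\esc}{\varepsilon_{\mathrm{score}}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Dom}{Dom}

\title{Optimal sampling in relative entropy from data-based initialization, without reversibility}
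\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Markov chain started from the empirical measure of $n$ samples of its stationary distribution. Koehler, Lee and Vuong proved that a reversible chain with a $k$th order spectral gap and a warm start reaches total variation error $\ep$, with probability $1-\delta$, from $O(k\ln(k/\delta)/\ep^2)$ samples. We show that $4(k+\ln(1/\delta))/\ep^2$ samples suffice for the stronger conclusion of KL divergence $\ep^2$, in less time and without reversibility. The sample size is optimal up to a constant, and KL cannot be replaced by a R\'enyi divergence of higher order. For Hellinger and total variation distance, we also weaken the warm start to a condition that is necessary. The main tool is a determinantal bound on the moment generating function of the KL divergence of an empirical measure passed through a Markov kernel. As an application, Langevin Monte Carlo with an estimated score samples a mixture of well-conditioned log-Sobolev distributions on $\R^d$ in $\tilde O(d/\ep^2)$ steps, however far apart the components are. The earlier bound was $\tilde O(d(d+L^2)^2/\ep^2)$ for components at distance $L$.
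\end{abstract}

\tableofcontents

\section{Introduction}
A Markov chain that moves locally can need an exponentially long time to travel between the modes of its stationary distribution $\pi$. In generative modeling it may not have to make the trip. Samples from $\pi$ are available, and a chain started at a randomly chosen sample begins in each mode with about the right probability. This strategy, called \emph{data-based initialization}, goes back at least to contrastive divergence \cite{Hin02}. The question is how many samples and how much time are needed before the law of the output, \emph{conditional on the samples}, is close to $\pi$.

Koehler and Vuong \cite{KV24} studied this question for mixtures of strongly log-concave measures. Koehler, Lee and Vuong \cite{KLV25} then gave a general theorem. Consider a reversible semigroup $P_t=e^{t\sL}$ with $\lambda_{k+1}(-\sL)\ge\alpha$, and assume the warm start $\chi^2(\delta_yP_{t_0}\|\pi)\le R$ for all $y$ outside a set of mass $\ep^2/(16k)$. They obtain total variation error $\ep$, with probability $1-\delta$, when
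\begin{equation}\label{e:klv}
n\gtrsim\frac{k}{\ep^2}\ln\frac k\delta,\qquad t\ge t_0+\frac1\alpha\ln\frac{2R}{\ep^2}.
\end{equation}
Gay, He, Kocurek and O'Donnell \cite{GHKO25} later reached KL divergence $\ep^2$ with the optimal number of samples, $O((k+\ln(1/\delta))/\ep^2)$, in a more structured setting: Glauber dynamics for a mixture of $k$ distributions that each satisfy a modified log-Sobolev inequality. Their proof applies the chain rule for entropy to the label of the component. A spectral gap provides neither a label nor an entropy inequality, so that argument does not extend to the general theorem.

\paragraph{Our contribution.} We prove that the optimal sample size and the KL guarantee hold under the spectral hypothesis, with no mixture decomposition. The proof makes no use of eigenfunctions of the generator, so it also covers non-reversible chains. It further identifies the weakest warm start under which a total variation guarantee is possible.

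\subsection{Main results}
Let $\hat\pi_n$ be the empirical measure of $n$ independent samples from $\pi$, and put $\mu_t=\hat\pi_nP_t$. We work with a \emph{$(k,\alpha)$-gap} (Definition~\ref{d:gap}), a condition on the Dirichlet form that makes sense for any chain. For reversible chains it follows from $\lambda_{k+1}(-\sL)\ge\alpha$.

\begin{theorem*}[Theorem~\ref{t:main}, simplified]
Let $P_t$ be a Markov semigroup, not necessarily reversible, with stationary distribution $\pi$ and a $(k,\alpha)$-gap. Suppose $\E_{y\sim\pi}\chi^2(\delta_yP_{t_0}\|\pi)\le R$. If
\[
n\ge\frac{4(k+\ln(1/\delta))}{\ep^2},\qquad t\ge t_0+\frac1{2\alpha}\ln_+\frac Rk,
\]
then $\KL(\mu_t\|\pi)\le\ep^2$ with probability at least $1-\delta$.
\end{theorem*}

Here $\ln_+=\max(\ln,0)$. In contrast to \eqref{e:klv}, the costs of $k$ and $\ln(1/\delta)$ add, and the time does not grow as $\ep\to0$. Suppose the $\chi^2$ bound is known only outside a set of mass $\eta$. The same $n$ and $t$ then give total variation distance $\eta+\ep/2$ and squared Hellinger distance $8\eta+4\ep^2$. In particular, the exceptional set may have mass $\ep/2$ where \cite{KLV25} needs $\ep^2/(16k)$.

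\begin{remark}[Optimality]
Section~\ref{s:sharp} shows that the sample size is optimal up to a constant, and that time of order $\alpha^{-1}\ln(R/n)$ can be necessary. For every R\'enyi divergence of order $q>1$, the sample size has to be polynomial in $1/\delta$.
\end{remark}

\begin{remark}[Generating many outputs]
KL divergence is additive over products. Hence $m$ independent draws from $\mu_t$ are jointly $\ep$-close to $\pi^{\otimes m}$ in total variation once $n\gtrsim m(k+\ln(1/\delta))/\ep^2$. Deducing this from \eqref{e:klv} costs a factor $m^2$ in place of $m$.
\end{remark}

\paragraph{Trading samples for time.} Our general warm start condition holds whenever \emph{some} number of samples, however large, is enough at time $t_0$. This yields an inequality with no warm start hypothesis. Write $D_n(t)=\E\TV(\hat\pi_nP_t,\pi)$.

\begin{theorem*}[Corollary~\ref{c:trade}]
Every chain with a $(k,\alpha)$-gap satisfies, for all $n,N\ge1$ and all times $t_0,\tau$,
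\[
D_n(t_0+\tau)\le D_N(t_0)+\frac12\sqrt{\frac{k+Ne^{-2\alpha\tau}}n}.
\]
\end{theorem*}

\paragraph{Langevin Monte Carlo on mixtures.} The weaker warm start is easy to verify for Langevin dynamics. Together with an averaged Hessian estimate for mixtures, it removes all dependence on where the components are located.

\begin{theorem*}[Theorem~\ref{t:lmc}, simplified]
Let $\pi$ be a mixture of $k$ distributions on $\R^d$, each $\beta$-smooth, and let $\kappa=\beta/\alpha$. Given $O((k+\ln(1/\delta))/\ep^2)$ samples and a sufficiently $L^2(\pi)$-accurate score, Langevin Monte Carlo reaches total variation error $\ep$ with probability $1-\delta$ in
\begin{enumerate}
\item $\tilde O(\kappa^2d^3/\ep^2)$ steps, if the components have Poincar\'e constant $1/\alpha$;
\item $\tilde O(\kappa^2d/\ep^2)$ steps, if the components have log-Sobolev constant $1/\alpha$.
\end{enumerate}
\end{theorem*}

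For $\alpha,\beta=\Theta(1)$ and means within distance $L$, the corresponding bounds in \cite{KLV25} are $\tilde O(d(d+L^2)^4/\ep^2)$ and $\tilde O(d(d+L^2)^2/\ep^2)$. Ours agree, up to logarithms, with what \cite{CEL22,VW19} give for a single component. A second application, Theorem~\ref{t:ising}, treats Glauber dynamics and the non-reversible systematic scan for approximately low-rank Ising models.

\subsection{Other related work}
\paragraph{Weak functional inequalities.} Independently of \cite{KLV25}, Huang, Mohanty, Rajaraman and Wu \cite{HMRW25} analyzed data-based initialization for mixtures, with a sample size that depends on the smallest weight. They integrate a Poincar\'e inequality with an error term along the trajectory. Lemma~\ref{l:trace} applies that idea to a Hilbert--Schmidt norm. The lemma is also related to the matrix inequality $\Tr(e^Ae^{A^\top})\le\Tr e^{A+A^\top}$ of \cite{Ber88}. Our treatment of log-Sobolev components uses the entropy argument of \cite{HMRW25,GHKO25}. Where that argument applies, its time bound can be much shorter than a spectral gap allows.

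\paragraph{Empirical relative entropy and soft covering.} For a distribution on $k$ points, Agrawal \cite{Agr20} proved that $\E e^{\lambda n\KL(\hat\pi_n\|\pi)}\le(1-\lambda)^{-(k-1)}$. In \cite{GHKO25} this is extended by convexity to kernels with $k$ outputs. Theorem~\ref{t:det} replaces the number of outputs, which for us is huge or infinite, by the singular values of the kernel. In information theory, approximating $\pi W$ by $\hat\pi_nW$ is called soft covering. We borrow from that subject the truncation of the transition density \cite{HV93,Hay06}. High-probability soft covering for memoryless channels appears in \cite{Cuf16,GCP16}.

\paragraph{Permutation mixtures.} Han and Niles-Weed \cite{HN24} compare a randomly permuted product measure with the product of its marginals. They use a centered orthogonal expansion, and they bound the $\chi^2$-divergence by a product of the form $\prod_i(1-\lambda_i)^{-1}$. Our second moment calculation is of the same kind, with random components and a different reference measure. To our knowledge, its use for concentration of the KL divergence is new.

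\subsection{Technical overview}
The proof in \cite{KLV25} shows that the samples nearly balance each slow eigenfunction. We track one number instead, the $\chi^2$-information $\I(P_t)=\E_{y\sim\pi}\chi^2(\delta_yP_t\|\pi)$. It is a squared Hilbert--Schmidt norm, and the gap drives it down to $k-1$ at rate $2\alpha$. Since $\E\chi^2(\mu_t\|\pi)=\I(P_t)/n$, the total variation bound then follows from McDiarmid's inequality.

The KL bound is harder, because KL has no useful bounded differences and $\chi^2$ has heavy tails. We draw $m$ of the $n$ samples \emph{without replacement} and run the chain from each. Every one of the $m$ outputs has law $\mu_t$. If $F_m$ is their joint density with respect to $\pi^{\otimes m}$, superadditivity of relative entropy gives
\[
e^{m\KL(\mu_t\|\pi)}\le\|F_m\|^2_{L^2(\pi^{\otimes m})}.
\]
An exponential moment has thus become a second moment, whose mean over the data can be computed exactly. Choosing $m$ binomially turns the answer into a determinant.

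\paragraph{Discretization.} Between its modes, a mixture can have a very large Hessian. As in \cite{KLV25}, the discretization error needs to be controlled only at stationarity, and there we need only the mean square of the Hessian. A change of variables shows that two smooth densities cannot overlap much where their scores are very different. This gives a bound within logarithmic factors of the one for a single component.

\subsection{Organization}
Section~\ref{s:prelim} sets out the definitions, and Section~\ref{s:main} proves the main theorem. Section~\ref{s:perturb} allows errors in the chain and the data. Sections~\ref{s:langevin} and~\ref{s:ising} contain the applications, and Section~\ref{s:sharp} the lower bounds. The Hessian estimate is in Appendix~\ref{s:hess}.

\section{Preliminaries}\label{s:prelim}
All spaces are standard Borel. We write $L^2_0(\pi)$ for the real mean-zero functions in $L^2(\pi)$, and $(n)_\ell=n(n-1)\cdots(n-\ell+1)$. The samples are $Y_1,\dots,Y_n$.

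\subsection{Divergences and kernels}
The Hellinger distance is defined by $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. We use the standard inequalities
\[
H^2\le\min(2\TV,\KL),\qquad 2\TV^2\le\KL\le\ln(1+\chi^2),\qquad 4\TV^2\le\chi^2.
\]
If a measure $M$ on an $m$-fold product has all marginals equal to $\mu$, then
\begin{equation}\label{e:super}
\KL(M\|\nu^{\otimes m})=\KL(M\|\mu^{\otimes m})+m\KL(\mu\|\nu)\ge m\KL(\mu\|\nu).
\end{equation}

Let $W$ be a Markov kernel from $(\D,\pi)$ to another space, and let $\nu=\pi W$. Acting on functions, $W$ is a contraction from $L_0^2(\nu)$ to $L_0^2(\pi)$. Hilbert--Schmidt norms and singular values always refer to these mean-zero spaces. The \emph{$\chi^2$-information} of $W$ is
\[
\I(W)=\int\chi^2(\delta_yW\|\nu)\,d\pi(y)=\|W\|_{\HS}^2.
\]
When it is finite, the singular value decomposition reads
\begin{equation}\label{e:svd}
\frac{d(\delta_yW)}{d\nu}(x)=1+g(y,x),\qquad g(y,x)=\sum_i\sigma_i\phi_i(y)\psi_i(x)\quad\text{in }L^2(\pi\otimes\nu).
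\end{equation}
Here $0<\sigma_i\le1$, $\sum_i\sigma_i^2=\I(W)$, and $(\phi_i)$ and $(\psi_i)$ are orthonormal in $L^2_0(\pi)$ and $L_0^2(\nu)$. The functions $g(Y_j,\cdot)$ are independent and centered, so
\begin{equation}\label{e:chi}
\E\chi^2(\hat\pi_nW\|\nu)=\I(W)/n.
\end{equation}
For any kernel $W$ on $\D$, changing one sample changes $\TV(\hat\pi_nW,\pi)$ by at most $1/n$. By McDiarmid's inequality \cite[Theorem 6.2]{BLM13}, with probability at least $1-\delta$,
\begin{equation}\label{e:mcd}
\TV(\hat\pi_nW,\pi)\le\E\TV(\hat\pi_nW,\pi)+\sqrt{\frac{\ln(1/\delta)}{2n}}.
\end{equation}
This holds for independent samples from any law.

\subsection{Higher-order gap and warm start}
Let $(P_t)$ be a semigroup of Markov kernels on $\D$ with stationary distribution $\pi$. Time may be discrete, with $P_t=P^t$, or continuous. In continuous time we assume strong continuity on $L^2(\pi)$, write $\sL$ for the generator, and set $\cE(f,f)=-\langle f,\sL f\rangle_\pi$.

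\begin{definition}\label{d:gap}
Let $k\ge1$ and $\alpha>0$ be real. The chain has a \emph{$(k,\alpha)$-gap} if there is an operator $S$ from $L_0^2(\pi)$ to a Hilbert space, with $\|S\|_{\HS}^2\le k-1$, such that
\begin{align*}
\cE(f,f)&\ge\alpha\big(\|f\|^2-\|Sf\|^2\big)&&\text{on }\Dom(\sL)\cap L_0^2(\pi)&&\text{(continuous time)},\\
\|Pf\|^2&\le e^{-2\alpha}\|f\|^2+(1-e^{-2\alpha})\|Sf\|^2&&\text{on }L_0^2(\pi)&&\text{(discrete time)}.
\end{align*}
\end{definition}

\begin{definition}\label{d:warm}
The chain is \emph{$(R,\eta)$-warm at time $t_0$} if there is a Markov kernel $Q$ on $\D$ with
\[
\pi Q=\pi,\qquad\I(Q)\le R,\qquad\int\TV(\delta_yP_{t_0},\delta_yQ)\,d\pi(y)\le\eta.
\]
\end{definition}
For $\eta=0$ this says that $\E_{y\sim\pi}\chi^2(\delta_yP_{t_0}\|\pi)\le R$.

\section{Data-based initialization: Mixing in relative entropy}\label{s:main}

\begin{theorem}\label{t:main}
Suppose $(P_t)$ has a $(k,\alpha)$-gap and is $(R,\eta)$-warm at time $t_0$. Fix $n\ge1$, $\delta\in(0,1)$ and $t\ge t_0$. Let $\mu_t=\hat\pi_nP_t$ and
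\[
K_t=k-1+(R-k+1)e^{-2\alpha(t-t_0)}.
\]
\begin{enumerate}
\item If $\eta=0$, then $\E e^{\lambda n\KL(\mu_t\|\pi)}\le(1-\lambda)^{-K_t}$ for all $\lambda\in[0,1)$. Moreover, with probability at least $1-\delta$,
\[
\KL(\mu_t\|\pi)\le\frac{K_t+\sqrt{2K_t\ln(1/\delta)}+\ln(1/\delta)}n.
\]
\item With probability at least $1-\delta$,
\[
H^2(\mu_t,\pi)\le8\eta+\frac{4K_t+8\ln(2/\delta)}n.
\]
\item We have $D_n(t)\le\eta+\frac12\sqrt{K_t/n}$, and with probability at least $1-\delta$,
\[
\TV(\mu_t,\pi)\le\eta+\frac12\sqrt{\frac{K_t}n}+\sqrt{\frac{\ln(1/\delta)}{2n}}.
\]
\end{enumerate}
In particular, $K_t\le2k$ for $t\ge t_0+\frac1{2\alpha}\ln_+(R/k)$. Whenever $K_t\le 2k$ and $n\ge4(k+\ln(1/\delta))/\ep^2$, the three displayed bounds are at most $\ep^2$, $8\eta+4\ep^2$ and $\eta+\ep/2$, respectively.
\end{theorem}

We first relate the two hypotheses to those of \cite{KLV25}. We then prove the two estimates on which the theorem rests, Lemma~\ref{l:trace} and Theorem~\ref{t:det}.

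\subsection{Verifying the gap and the warm start}
The second part of the next lemma extends the eigenvalue gap for finite mixtures in \cite{KLV25} to infinite mixtures.

\begin{lemma}[Sources of a gap]\label{l:gap}
A continuous-time chain has a $(k,\alpha)$-gap in each of the following cases.
\begin{enumerate}
\item It is reversible and $\lambda_{k+1}(-\sL)\ge\alpha$, meaning that the spectral projection of $-\sL$ onto $[0,\alpha)$ has rank at most $k$.
\item There is a decomposition $\pi=\int\pi_\theta\,dw(\theta)$ such that $\cE(f,f)\ge\alpha\int\Var_{\pi_\theta}(f)\,dw(\theta)$ on $\Dom(\sL)$, and $\int\chi^2(\pi_\theta\|\pi)\,dw(\theta)\le k-1$. The last condition always holds for a mixture of $k$ components.
\end{enumerate}
\end{lemma}
\begin{proof}
In case 1, let $S$ be the spectral projection restricted to $L_0^2(\pi)$. The constants lie in the range of the full projection, so $S$ has rank at most $k-1$. The spectral theorem gives the required inequality.

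In case 2, let $Sf(\theta)=\E_{\pi_\theta}f$, as an element of $L^2(w)$. Then $\int\Var_{\pi_\theta}(f)\,dw=\|f\|^2-\|Sf\|^2$ and $\|S\|_{\HS}^2=\int\chi^2(\pi_\theta\|\pi)\,dw$. With $k$ components, this equals $\sum_i\int w_i\frac{d\pi_i}{d\pi}\,d\pi_i-1$, which is at most $k-1$ because $w_i\pi_i\le\pi$.
\end{proof}

\begin{lemma}[Sources of a warm start]\label{l:warm}
Let $p(y,x)$ be a jointly measurable density of the part of $\delta_yP_{t_0}$ that is absolutely continuous with respect to $\pi$. For $R>0$, put $\eta_R=1-\iint\min(p,R)\,d\pi\,d\pi$.
\begin{enumerate}
\item If $\D$ is finite, the chain is $(|\D|-1,0)$-warm at time $0$.
\item If $\chi^2(\delta_yP_{t_0}\|\pi)\le R$ for all $y\in\Omega$, the chain is $(R+1,\pi(\Omega^c))$-warm at time $t_0$.
\item For every $R>0$, the chain is $(R+1,\eta_R)$-warm at time $t_0$.
\item For every integer $N\ge1$, we have $\eta_N\le D_N(t_0)$.
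\end{enumerate}
\end{lemma}
\begin{proof}
For part 1, let $Q$ be the identity.

For part 2, let $\delta_yQ=\delta_yP_{t_0}$ on $\Omega$, and $\delta_yQ=\pi(\cdot\mid\Omega^c)P_{t_0}$ on $\Omega^c$. (Take $Q=P_{t_0}$ if $\Omega^c$ is null.) Then $\pi Q=\pi$. By data processing, $\chi^2(\delta_yQ\|\pi)\le1/\pi(\Omega^c)$ on $\Omega^c$, so $\I(Q)\le R+1$.

For part 3, we truncate the density and put the lost mass back as a rank-one term. Let $a=\min(p,R)$ and
\[
u(y)=1-\int a(y,x)\,d\pi(x),\qquad v(x)=1-\int a(y,x)\,d\pi(y).
\]
Both functions have mean $\eta_R$ and lie in $[0,1]$ almost everywhere; for $v$ this uses stationarity. Set $c(y,x)=u(y)v(x)/\eta_R$, or $c=0$ if $\eta_R=0$. Then $q=a+c$ integrates to $1$ in each variable, so it is the density of a kernel $Q$ with $\pi Q=\pi$. Both $\delta_yQ$ and $\delta_yP_{t_0}$ dominate $a(y,\cdot)\pi$, so their total variation distance is at most $u(y)$. Since $v\le1$, we have $\iint qc\le1$. Finally, $q^2=a^2+ac+qc\le Ra+2qc$, and so $\I(Q)=\iint q^2-1\le R+1$.

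For part 4, subadditivity of $z\mapsto\min(z,1)$ on $[0,\infty)$ gives
\[
1-\TV(\hat\pi_NP_{t_0},\pi)=\int\min\Big(\frac1N\sum_jp(Y_j,x),1\Big)d\pi(x)\le\frac1N\sum_j\int\min(p(Y_j,x),N)\,d\pi(x).
\]
The right side has expectation $1-\eta_N$.
\end{proof}

If the chain is $(R+1,\eta)$-warm, then
\begin{equation}\label{e:plus}
K_t\le k+Re^{-2\alpha(t-t_0)},
\end{equation}
so $K_t\le2k$ still holds from time $t_0+\frac1{2\alpha}\ln_+(R/k)$. By Lemmas~\ref{l:gap}(1) and~\ref{l:warm}(2), Theorem~\ref{t:main} therefore contains the guarantee \eqref{e:klv}. Parts 3 and 4 of Lemma~\ref{l:warm} show that our warm start is necessary: if $N$ samples give expected error $\eta$ at time $t_0$, the chain is $(N+1,\eta)$-warm at that time.

\begin{remark}
Consider the chain on $[0,1]$ that jumps to a fresh uniform point at rate $\alpha$. It is $(0,e^{-\alpha t_0})$-warm at time $t_0$, although $\chi^2(\delta_yP_t\|\pi)=\infty$ for all $y$ and $t$. So Definition~\ref{d:warm} is strictly weaker than the hypothesis of \cite{KLV25}. In this example $\KL(\mu_t\|\pi)=\infty$, which explains the restriction to $\eta=0$ in Theorem~\ref{t:main}(1).
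\end{remark}

\subsection{Decay of the \texorpdfstring{$\chi^2$}{chi-squared}-information}
\begin{lemma}\label{l:trace}
Suppose the chain has a $(k,\alpha)$-gap. Let $Q$ be a Markov kernel with $\pi Q=\pi$ and $\I(Q)<\infty$. Then for every time $\tau$,
\[
\I(P_\tau Q)\le e^{-2\alpha\tau}\I(Q)+(1-e^{-2\alpha\tau})(k-1).
\]
\end{lemma}
\begin{proof}
We claim that there is a positive measure $m_\tau$ of total mass $1-e^{-2\alpha\tau}$ such that
\begin{equation}\label{e:gron}
\|P_\tau f\|^2\le e^{-2\alpha\tau}\|f\|^2+\int\|SP_uf\|^2\,dm_\tau(u)\qquad\text{for all }f\in L^2_0(\pi).
\end{equation}
In continuous time, for mean-zero $f\in\Dom(\sL)$,
\[
\frac d{du}\|P_uf\|^2=-2\cE(P_uf,P_uf)\le-2\alpha\|P_uf\|^2+2\alpha\|SP_uf\|^2.
\]
Integrating gives \eqref{e:gron} with $dm_\tau=2\alpha e^{-2\alpha(\tau-u)}du$ on $[0,\tau]$. Both sides are continuous in $f$, so the inequality extends to $L_0^2(\pi)$. In discrete time, induction gives \eqref{e:gron} with $m_\tau(\{u\})=(1-e^{-2\alpha})e^{-2\alpha(\tau-1-u)}$ for $0\le u<\tau$.

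Now take $f=Qe_j$ in \eqref{e:gron}, and sum over an orthonormal basis $(e_j)$ of $L_0^2(\pi)$. Since $P_uQ$ is a contraction, $\sum_j\|SP_uQe_j\|^2=\|SP_uQ\|^2_{\HS}\le\|S\|_{\HS}^2\le k-1$.
\end{proof}

\subsection{A determinantal bound for relative entropy}
\begin{theorem}\label{t:det}
Let $W$ be a Markov kernel with $K=\I(W)<\infty$ and singular values $(\sigma_i)$. Let $Z=\KL(\hat\pi_nW\|\pi W)$. For all $n\ge1$ and $\lambda\in[0,1)$,
\begin{equation}\label{e:det}
\E e^{\lambda nZ}\le\prod_i\frac1{1-\lambda\sigma_i^2}\le(1-\lambda)^{-K}.
\end{equation}
Consequently, $\Pr(nZ>K+\sqrt{2Kz}+z)\le e^{-z}$ for all $z>0$.
\end{theorem}
The product in \eqref{e:det} is $\det(I-\lambda W^*W)^{-1}$. For the identity kernel on $k$ points, the theorem is the inequality of \cite{Agr20}.

\begin{proof}
Let $\nu=\pi W$, and use the notation of \eqref{e:svd}.

\emph{Step 1: reduction to a second moment.} For $0\le m\le n$, define
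\[
F_m(x_1,\dots,x_m)=\frac1{(n)_m}\sum_{\iota:[m]\hookrightarrow[n]}\ \prod_{a=1}^m\big(1+g(Y_{\iota(a)},x_a)\big),
\]
where the sum is over injections and $F_0=1$. Given the data, $F_m$ is a probability density with respect to $\nu^{\otimes m}$. Under a uniform injection each $\iota(a)$ is uniform on $[n]$, so every marginal is $\hat\pi_nW$. By \eqref{e:super} and $\KL\le\ln(1+\chi^2)$,
\begin{equation}\label{e:second}
e^{mZ}\le\int F_m^2\,d\nu^{\otimes m}.
\end{equation}

\emph{Step 2: computing the second moment.} Let $X_1,\dots,X_m\sim\nu$ be independent of each other and of the data. Expanding the product gives
\[
F_m(X)=\sum_{A\subseteq[m]}\frac1{(n)_{|A|}}\sum_{\iota:A\hookrightarrow[n]}g_{A,\iota},\qquad g_{A,\iota}=\prod_{a\in A}g(Y_{\iota(a)},X_a).
\]
Each $g_{A,\iota}$ is square integrable, being a product of independent square integrable factors. Suppose $A\ne A'$ or $\iota(A)\ne\iota'(A')$. Then some $X_a$ or some $Y_j$ appears in exactly one factor of $g_{A,\iota}\,g_{A',\iota'}$. As $g$ has mean zero in each variable, $\E g_{A,\iota}\,g_{A',\iota'}=0$.

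In the remaining case, $A=A'$ and $\iota'=\iota\circ\rho$ for a unique permutation $\rho$ of $A$. Identify $A$ with $[\ell]$. For a tuple $\mathbf i=(i_1,\dots,i_\ell)$, put $\sigma_{\mathbf i}=\prod_a\sigma_{i_a}$. We have the orthogonal expansions
\[
g_{A,\iota}=\sum_{\mathbf i}\sigma_{\mathbf i}\prod_a\phi_{i_a}(Y_{\iota(a)})\psi_{i_a}(X_a),\qquad
g_{A,\iota\circ\rho}=\sum_{\mathbf j}\sigma_{\mathbf j}\prod_a\phi_{j_a}(Y_{\iota(\rho(a))})\psi_{j_a}(X_a).
\]
In their inner product, the $X$ variables force $\mathbf j=\mathbf i$, and the $Y$ variables force $\mathbf j=\mathbf i\circ\rho$. By the orbit--stabilizer formula,
\[
\sum_\rho\E g_{A,\iota}\,g_{A,\iota\circ\rho}=\sum_{\mathbf i}\sigma_{\mathbf i}^2\,\#\{\rho:\mathbf i\circ\rho=\mathbf i\}=\ell!\,h_\ell,\qquad h_\ell:=\sum_{i_1\le\dots\le i_\ell}\sigma_{\mathbf i}^2,
\]
with $h_0=1$. There are $\binom m\ell$ sets $A$ of size $\ell$, and $(n)_\ell$ injections $\iota$ for each. Therefore
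\begin{equation}\label{e:exact}
\E\int F_m^2\,d\nu^{\otimes m}=\sum_{\ell=0}^n\frac{(m)_\ell}{(n)_\ell}\,h_\ell.
\end{equation}

\emph{Step 3: randomizing $m$.} Let $M\sim\mathrm{Binomial}(n,\lambda)$ be independent of the data, so that $\E(M)_\ell=\lambda^\ell(n)_\ell$. Jensen's inequality in $M$, followed by \eqref{e:second} and \eqref{e:exact}, gives
\[
\E e^{\lambda nZ}\le\E e^{MZ}\le\sum_{\ell=0}^n\lambda^\ell h_\ell\le\sum_{\ell\ge0}\lambda^\ell h_\ell=\prod_i\frac1{1-\lambda\sigma_i^2}.
\]
Since $\sigma_i^2\le1$, Bernoulli's inequality gives $(1-\lambda)^{\sigma_i^2}\le1-\lambda\sigma_i^2$. This proves \eqref{e:det}.

\emph{Step 4: the tail.} If $K=0$, then $Z=0$. Otherwise, use $-\ln(1-\lambda)\le\lambda+\frac{\lambda^2}{2(1-\lambda)}$ and Markov's inequality. With probability at least $1-e^{-z}$,
\[
nZ\le K+\frac{K\lambda}{2(1-\lambda)}+\frac z\lambda.
\]
The choice $\lambda=\sqrt{2z}/(\sqrt K+\sqrt{2z})$ makes the right side $K+\sqrt{2Kz}+z$.
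\end{proof}

\subsection{Proof of the main theorem}
\begin{proof}[Proof of Theorem~\ref{t:main}]
Take $Q$ from Definition~\ref{d:warm}. Put $\tau=t-t_0$, $W=P_\tau Q$ and $\mu'=\hat\pi_nW$. Then $\pi W=\pi$, and Lemma~\ref{l:trace} gives $\I(W)\le K_t$. Since $P_t=P_\tau P_{t_0}$, convexity of total variation gives
\begin{equation}\label{e:b}
\TV(\mu_t,\mu')\le\frac1n\sum_jb(Y_j),\qquad b(y)=\int\TV(\delta_xP_{t_0},\delta_xQ)\,P_\tau(y,dx).
\end{equation}
We have $0\le b\le1$, and $\E_\pi b\le\eta$ by stationarity.

If $\eta=0$, then $\mu_t=\mu'$ almost surely, and part 1 follows from Theorem~\ref{t:det}.

For part 2, let $z=\ln(2/\delta)$. By Theorem~\ref{t:det}, $\KL(\mu'\|\pi)\le2(K_t+z)/n$ with probability at least $1-\delta/2$. Also $\E e^{b(Y_j)}\le1+(e-1)\eta\le e^{2\eta}$. By Markov's inequality, the right side of \eqref{e:b} is at most $2\eta+z/n$ with probability at least $1-\delta/2$. On both events,
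\[
H^2(\mu_t,\pi)\le2H^2(\mu_t,\mu')+2H^2(\mu',\pi)\le4\TV(\mu_t,\mu')+2\KL(\mu'\|\pi)\le8\eta+\frac{4K_t+8z}n.
\]

For part 3, \eqref{e:chi} gives $\E\TV(\mu',\pi)\le\frac12\sqrt{K_t/n}$. Add the expectation of \eqref{e:b}, and then apply \eqref{e:mcd}.

The last claims follow by substituting $K_t\le2k$. For part 1 we use $\sqrt{2K_tz}\le K_t+z$, and for part 3 we use $\sqrt{k/2}+\sqrt{z/2}\le\sqrt{k+z}$, both with $z=\ln(1/\delta)$.
\end{proof}

\begin{corollary}\label{c:trade}
If the chain has a $(k,\alpha)$-gap, then for all $n,N\ge1$ and all times $t_0,\tau$,
\[
D_n(t_0+\tau)\le D_N(t_0)+\tfrac12\sqrt{(k+Ne^{-2\alpha\tau})/n}.
\]
\end{corollary}
\begin{proof}
By Lemma~\ref{l:warm}(3) and (4), the chain is $(N+1,D_N(t_0))$-warm at time $t_0$. Apply Theorem~\ref{t:main}(3) and \eqref{e:plus}.
\end{proof}

\section{Perturbing the chain and the data}\label{s:perturb}
As observed in \cite{KLV25}, an error in the transitions only needs to be small on average under $\pi$. The following version keeps the optimal sample size.

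\begin{prop}\label{p:perturb}
Let $\tilde P$ be a Markov kernel, and put $\zeta=\int\TV(\delta_yP_t,\delta_y\tilde P)\,d\pi(y)$. Let $\hat\nu_n$ be the empirical measure of $n$ independent samples from a distribution $\nu$. With probability at least $1-\delta$,
\[
\TV(\hat\nu_n\tilde P,\pi)\le D_n(t)+\zeta+\TV(\nu,\pi)+\sqrt{\frac{\ln(1/\delta)}{2n}}.
\]
\end{prop}
\begin{proof}
Couple each sample optimally with a sample from $\pi$. Then $\E\TV(\hat\nu_n\tilde P,\hat\pi_n\tilde P)\le\TV(\nu,\pi)$. By convexity, $\E\TV(\hat\pi_n\tilde P,\hat\pi_nP_t)\le\zeta$. The triangle inequality and \eqref{e:mcd} finish the proof.
\end{proof}

The kernel $\tilde P$ must not depend on the samples used for initialization. Reusing the training data can fail \cite{CCSW26}.

\section{Application: Langevin dynamics on arbitrarily separated mixtures}\label{s:langevin}

\begin{assumption}\label{a:mix}
The density $\pi=e^{-V}=\sum_{i=1}^kw_i\pi_i$ on $\R^d$ is a mixture, with $w_i>0$, of probability densities $\pi_i=e^{-V_i}$. Each $V_i$ is $C^2$ with $\|\nabla^2V_i\|_{\mathrm{op}}\le\beta$. One of the following holds for all $i$ and $f$:
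\[
\mathsf{PI}:\ \alpha\Var_{\pi_i}(f)\le\E_{\pi_i}|\nabla f|^2,\qquad\qquad\mathsf{LSI}:\ \alpha\Ent_{\pi_i}(f^2)\le2\E_{\pi_i}|\nabla f|^2.
\]
We write $\kappa=\beta/\alpha$.
\end{assumption}

Let $P_t$ be the semigroup of $dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t$. The drift is $C^1$ with linear growth, so the process does not explode. It is reversible, with Dirichlet form $\E_\pi|\nabla f|^2$ on $H^1(\pi)$. Since $\mathsf{LSI}$ implies $\mathsf{PI}$, Lemma~\ref{l:gap}(2) gives a $(k,\alpha)$-gap in both cases. We use some standard consequences of $\mathsf{PI}$ and smoothness (see \cite[Proposition 4.4.2]{BGL14} and \cite[Appendix A]{KLV25}). The covariance of $\pi_i$ is at most $I/\alpha$. We have $\kappa\ge1$, by the Cram\'er--Rao inequality. If $\bar x_i$ is the mean of $\pi_i$, then for $u\ge0$,
\begin{equation}\label{e:conc}
\pi_i\big(|x-\bar x_i|\ge(\sqrt d+u)/\sqrt\alpha\big)\le3e^{-u}.
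\end{equation}
Langevin Monte Carlo with score $s$ and step size $h$ is the chain $x\mapsto x+hs(x)+\sqrt{2h}\,\xi$, where $\xi$ is a fresh standard Gaussian.

\begin{theorem}\label{t:lmc}
There is a universal constant $C$ for which the following holds. Under Assumption~\ref{a:mix}, let $\ep,\delta\in(0,\frac12)$ and $n\ge C(k+\ln(1/\delta))/\ep^2$. Let $T$ be a multiple of $h$ with
\[
T\ge\frac C\alpha\Big(d\ln(2\kappa)+\sqrt d\ln\frac1\ep\Big)\ \text{ under }\mathsf{PI},\qquad T\ge\frac C\alpha\ln\frac{d\ln(2\kappa)+\ln(2k)}\ep\ \text{ under }\mathsf{LSI}.
\]
Suppose $\E_\pi|s+\nabla V|^2\le\esc^2$. Let $\tilde\mu$ be the law, given the samples, of Langevin Monte Carlo after $T/h$ steps from $\hat\pi_n$. With probability at least $1-\delta$,
\[
\TV(\tilde\mu,\pi)\le\ep+\tfrac12\sqrt T\,\esc+13\beta\sqrt{Thd}\,\ln(2k).
\]
In particular, if $\esc\le\ep/\sqrt T$, then $O(\beta^2T^2d\ln^2(2k)/\ep^2)$ steps give error at most $2\ep$.
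\end{theorem}

\subsection{Warm start}
Let $r_i(x)=w_i\pi_i(x)/\pi(x)$ be the posterior weights. Let $\Sigma(x)$ be the covariance matrix of $\nabla V_i(x)$ when $i\sim r(x)$. Differentiation gives
\begin{equation}\label{e:hess}
\nabla V=\sum_ir_i\nabla V_i,\qquad\nabla^2V=\sum_ir_i\nabla^2V_i-\Sigma\preceq\beta I.
\end{equation}

\begin{lemma}\label{l:heat}
Let $t_0=1/\beta$. For $\eta\in(0,1)$, the diffusion is $(R+1,\eta)$-warm at time $t_0$, where
\[
R=k\cdot\frac4\eta\,(5\kappa)^{d/2}\Big(\frac{12}\eta\Big)^{\sqrt d}.
\]
Moreover, $\int\KL(\delta_yP_{t_0}\|\pi)\,d\pi(y)\le\ln k+\frac d2\ln(5\kappa)$.
\end{lemma}
\begin{proof}
We start with the classical Feynman--Kac bound on the transition density. By Girsanov's theorem and It\^o's formula, the law of the diffusion from $y$ has density
\[
\exp\Big(\frac{V(y)-V(X_t)}2+\int_0^t\Big(\frac12\Delta V-\frac14|\nabla V|^2\Big)(X_u)\,du\Big)
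\]
with respect to the law of $y+\sqrt2B$ on $[0,t]$. By \eqref{e:hess}, $\Delta V\le\beta d$. The Lebesgue density of $y+\sqrt2B_t$ is at most $(12t)^{-d/2}$. Since $e/12<1/4$, the density of $\delta_yP_{t_0}$ with respect to $\pi$ satisfies
\begin{equation}\label{e:heat}
p(y,x)\le\frac{(\beta/4)^{d/2}}{\sqrt{\pi(x)\pi(y)}}.
\end{equation}

Take $u=\ln(12/\eta)$ in \eqref{e:conc}. The resulting $k$ balls cover all but $\eta/4$ of the mass of $\pi$. A ball of radius $\rho$ has volume at most $(18\rho^2/d)^{d/2}$, so each of these has volume at most $v=(18/\alpha)^{d/2}e^{u\sqrt d}$. With $a=\eta/(4kv)$, the set $\{x:\pi(x)<a\}$ therefore has mass at most $\eta/4+akv=\eta/2$. For the stationary process, both $X_0$ and $X_{t_0}$ avoid this set with probability at least $1-\eta$. On that event, \eqref{e:heat} gives $p(X_0,X_{t_0})\le(\beta/4)^{d/2}/a\le R$. Hence $\eta_R\le\eta$, and Lemma~\ref{l:warm}(3) proves the first claim.

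The integral in the second claim equals $\E\ln p(X_0,X_{t_0})$, which is at most $\frac d2\ln(\beta/4)+\E_\pi V$ by \eqref{e:heat}. We have $V\le V_i+\ln(1/w_i)$, and Gaussians maximize entropy for a given covariance. Hence
\[
\E_\pi V\le\sum_iw_i\big(\E_{\pi_i}V_i+\ln(1/w_i)\big)\le\frac d2\ln\frac{18}\alpha+\ln k.\qedhere
\]
\end{proof}

\subsection{Convergence of the diffusion}
\begin{lemma}\label{l:diff}
With $n$ and $T$ as in Theorem~\ref{t:lmc}, $D_n(T)\le\ep/2$.
\end{lemma}
\begin{proof}
Note that $t_0=1/\beta\le1/\alpha$. Under $\mathsf{PI}$, apply Lemma~\ref{l:heat} with $\eta=\ep/4$. Then $\ln(R/k)=O(d\ln(2\kappa)+\sqrt d\ln(1/\ep))$, so $K_T\le2k$ by \eqref{e:plus}. Theorem~\ref{t:main}(3) gives the claim.

Under $\mathsf{LSI}$, we follow the entropy decomposition of \cite{HMRW25,GHKO25}. For $f\ge0$, let $\Phi(f)$ be the entropy of $i\mapsto\E_{\pi_i}f$ under $w$. Then $\Ent_\pi f=\sum_iw_i\Ent_{\pi_i}f+\Phi(f)$. If $f$ is bounded between positive constants,
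\[
\frac d{du}\Ent_\pi(P_uf)=-\sum_iw_i\E_{\pi_i}\frac{|\nabla P_uf|^2}{P_uf}\le-2\alpha\big(\Ent_\pi(P_uf)-\Phi(P_uf)\big).
\]
Integrating, we get
\begin{equation}\label{e:ent}
\Ent_\pi(P_\tau f)\le e^{-2\alpha\tau}\Ent_\pi f+\int_0^\tau2\alpha e^{-2\alpha(\tau-u)}\Phi(P_uf)\,du.
\end{equation}
To extend this to any density $f$ of finite entropy, clip $f$ to $[1/m,m]$ and let $m\to\infty$. The right side converges, and the left side is lower semicontinuous in $L^1(\pi)$.

Take $f=d\mu_{t_0}/d\pi$ and $\tau=T-t_0$. By convexity and Lemma~\ref{l:heat}, $\E\Ent_\pi f\le\ln k+\frac d2\ln(5\kappa)$. View $r$ as a kernel from $\R^d$ to $[k]$. By reversibility, $\Phi(P_uf)=\KL(\hat\pi_nP_{t_0+u}r\,\|\,w)$. A kernel with $k$ outputs has at most $k-1$ singular values, so \eqref{e:chi} gives $\E\Phi(P_uf)\le(k-1)/n$. Therefore
\[
\E\KL(\mu_T\|\pi)\le e^{-2\alpha(T-t_0)}\Big(\ln k+\frac d2\ln(5\kappa)\Big)+\frac{k-1}n\le\frac{\ep^2}2.
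\]
Pinsker's and Jensen's inequalities conclude the proof.
\end{proof}

\subsection{Convergence of Langevin Monte Carlo}
\begin{proof}[Proof of Theorem~\ref{t:lmc}]
Let $X$ be the stationary diffusion. For $f\in H^1(\pi)$, the spectral theorem gives
\[
\E(f(X_u)-f(X_0))^2=2\langle f,(I-P_u)f\rangle_\pi\le2u\,\E_\pi|\nabla f|^2.
\]
The coordinates of $\nabla V$ lie in $H^1(\pi)$, by linear growth and Lemma~\ref{l:hess}. Summing over them and using that lemma, for $u\le h$ we get
\[
\E|\nabla V(X_u)-\nabla V(X_0)|^2\le2h\Gamma^2,\qquad\Gamma=18\beta\sqrt d\,\ln(2k).
\]
Let $\tilde X$ be the usual continuous interpolation of Langevin Monte Carlo, also started from $\pi$. Girsanov's theorem, in the localized form used in \cite{CCL23,KLV25}, bounds the divergence between the path laws on $[0,T]$:
\[
\KL(\operatorname{Law}X\,\|\operatorname{Law}\tilde X)\le\frac14\int_0^T\E\big|\nabla V(X_t)+s(X_{h\lfloor t/h\rfloor})\big|^2dt\le\frac T2\esc^2+Th\Gamma^2.
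\]
Let $\tilde P$ be the kernel of $T/h$ steps. The chain rule, data processing, and Pinsker's and Jensen's inequalities show that $\zeta^2$ in Proposition~\ref{p:perturb} is at most half of this bound. Thus $\zeta\le\frac12\sqrt T\esc+\Gamma\sqrt{Th/2}$. Proposition~\ref{p:perturb} and Lemma~\ref{l:diff} now give the theorem.
\end{proof}

\section{Application to Gibbs samplers for low-rank Ising models}\label{s:ising}
This section uses an infinite mixture and a non-reversible chain. For a measure $\pi$ on $\{\pm1\}^d$, let $E_i$ be conditional expectation given all coordinates other than $i$. Glauber dynamics has generator $\sum_i(E_i-I)$. The systematic scan updates all sites in a fixed order; we label them so that one sweep acts on functions as $P=E_d\cdots E_1$.

We use the Poincar\'e inequality of Eldan, Koehler and Zeitouni \cite{EKZ22}. For an Ising model with interaction matrix $0\preceq J\preceq(1-\alpha)I$ and any external field, it states that the Glauber Dirichlet form satisfies $\cE(f,f)\ge\alpha\Var(f)$.

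\begin{theorem}\label{t:ising}
Let $\pi(x)\propto\exp(\frac12\langle x,Jx\rangle+\langle h,x\rangle)$ on $\{\pm1\}^d$, where $J\succeq0$ has eigenvalues $\gamma_i$. For $\alpha\in(0,1)$, put
\[
b_i=\max(\gamma_i-1+\alpha,0),\qquad k=\prod_i\big(1+\sqrt{db_i}\big).
\]
If $n\ge4(k+\ln(1/\delta))/\ep^2$, then $\KL(\mu_t\|\pi)\le\ep^2$ with probability at least $1-\delta$. This holds for Glauber dynamics at any fixed time $t\ge d/\alpha$, and for the systematic scan after any fixed number $t\ge d^3/\alpha$ of sweeps.
\end{theorem}
\begin{proof}
We use the Hubbard--Stratonovich decomposition, as in \cite{KLR22,KLV25}, but we need not discretize it. Let $v_i$ be orthonormal eigenvectors of $J$ and let $X\sim\pi$. For each $i$ with $b_i>0$, set $\theta_i=\sqrt{b_i}\langle v_i,X\rangle+\xi_i$, with independent standard Gaussians $\xi_i$. The law $\pi_\theta$ of $X$ given $\theta$ is an Ising model with interaction matrix $J-\sum_ib_iv_iv_i^\top$, whose spectrum lies in $[0,1-\alpha]$. By the law of total variance and \cite{EKZ22},
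\[
\cE(f,f)=\sum_i\E\Var(f(X)\mid X_{\sim i})\ge\sum_i\E\Var(f(X)\mid X_{\sim i},\theta)\ge\alpha\,\E\Var_{\pi_\theta}(f).
\]
Let $\varphi(\theta\mid x)$ be the density of $\theta$ given $X=x$. Since $|\langle v_i,x\rangle|\le\sqrt d$, and the standard Gaussian density is at most $\frac12$,
\[
1+\E\chi^2(\pi_\theta\|\pi)=\int\frac{\sum_x\pi(x)\varphi(\theta\mid x)^2}{\sum_x\pi(x)\varphi(\theta\mid x)}\,d\theta\le\int\max_x\varphi(\theta\mid x)\,d\theta\le\prod_i\big(1+\sqrt{db_i}\big).
\]
By Lemma~\ref{l:gap}(2), Glauber dynamics has a $(k,\alpha)$-gap, with some operator $S$.

For the scan we use the standard comparison for products of projections; see \cite{GM24}. Put $f_0=f$ and $f_i=E_if_{i-1}$. By Pythagoras, $\sum_i\|f_{i-1}-f_i\|^2=\|f\|^2-\|Pf\|^2$. As $f_i$ is in the range of $E_i$,
\[
\|(I-E_i)f\|^2\le\|f-f_i\|^2\le d\big(\|f\|^2-\|Pf\|^2\big).
\]
Summing over $i$ gives, for mean-zero $f$,
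\[
\|Pf\|^2\le\|f\|^2-d^{-2}\cE(f,f)\le(1-\alpha d^{-2})\|f\|^2+\alpha d^{-2}\|Sf\|^2.
\]
So the scan has a $(k,\alpha')$-gap with $2\alpha'\ge\alpha/d^2$. Both chains are $(2^d-1,0)$-warm at time $0$, and Theorem~\ref{t:main}(1) applies.
\end{proof}

\section{Examples showing sharpness}\label{s:sharp}
\subsection{Sample size and choice of divergence}
The chain that never moves, on $k\ge2$ points, has a $(k,\alpha)$-gap for every $\alpha$ and is $(k-1,0)$-warm at time $0$. For this chain, the task is to learn an unknown distribution on $k$ points. For small $\ep$ and $\delta$, every estimator needs $\Omega((k+\ln(1/\delta))/\ep^2)$ samples to reach total variation error $\ep$; see \cite{Can20}. The sample size in Theorem~\ref{t:main} is therefore optimal up to a constant.

The same chain rules out the R\'enyi divergences $\mathcal R_q(\mu\|\pi)=\frac1{q-1}\ln\E_\pi(d\mu/d\pi)^q$ with $q>1$.

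\begin{prop}
Let $q>1$, $\delta\in(0,\frac12)$ and $n<(2e\delta)^{1-q}$. There is a distribution $\pi$ on two points such that $\Pr(\mathcal R_q(\hat\pi_n\|\pi)>1)>\delta$.
\end{prop}
\begin{proof}
Give one point mass $2\delta/n$. It appears among the samples with probability at least $1-e^{-2\delta}>\delta$. In that case, $e^{(q-1)\mathcal R_q}\ge n^{-q}(2\delta/n)^{1-q}=(2\delta)^{1-q}/n>e^{q-1}$.
\end{proof}

\subsection{The two main estimates}
Lemma~\ref{l:trace} can hold with equality. Let $\pi$ be uniform on $N$ points, let $\Pi$ average over the blocks of a partition into $k$ blocks, and take $\sL=\alpha(\Pi-I)$. Then $\I(P_t)=k-1+(N-k)e^{-2\alpha t}$. This is $K_t$ for $t_0=0$ and $R=N-1$.

Among bounds that do not depend on $n$, the determinant in Theorem~\ref{t:det} loses at most a square, for every finite kernel.

\begin{prop}
For a kernel $W$ between finite spaces and $\lambda\in[0,1)$,
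\[
\liminf_{n\to\infty}\E e^{\lambda n\KL(\hat\pi_nW\|\pi W)}\ge\prod_i(1-\lambda\sigma_i^2)^{-1/2}.
\]
\end{prop}
\begin{proof}
The density of $\hat\pi_nW$ is $1+\sum_i\sigma_i(\E_{\hat\pi_n}\phi_i)\psi_i$. The variables $\sqrt n\,\E_{\hat\pi_n}\phi_i$ converge jointly in law to independent standard Gaussians $\xi_i$. By Taylor expansion, $n\KL$ converges in law to $\frac12\sum_i\sigma_i^2\xi_i^2$. Apply Fatou's lemma.
\end{proof}

\subsection{Running time}
Consider the rate-one random walk on a $3$-regular expander with $N$ vertices. It has a $(1,\alpha_0)$-gap for a universal $\alpha_0>0$, and hence a $(k,\alpha_0)$-gap for every $k$. It is $(N-1,0)$-warm at time $0$. After rescaling time, the next bound shows that time of order $\alpha^{-1}\ln(R/n)$ can be necessary when $R/n$ is large.

\begin{prop}
For this walk, and any $n$ starting points, $\TV(\mu_t,\pi)\ge\frac12$ whenever $0\le t\le\frac16\ln\frac N{4n}$.
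\end{prop}
\begin{proof}
By Markov's inequality, the walk makes at most $4t$ jumps with probability at least $\frac34$. At most $n4^{4t}\le N/4$ vertices lie within distance $4t$ of the starting points. This set has mass at least $\frac34$ under $\mu_t$, and at most $\frac14$ under $\pi$.
\end{proof}

\appendix
\section{An averaged Hessian bound for mixtures}\label{s:hess}
The following lemma uses only the smoothness part of Assumption~\ref{a:mix}.

\begin{lemma}\label{l:hess}
We have $\big(\E_\pi\|\nabla^2V\|_F^2\big)^{1/2}\le18\beta\sqrt d\,\ln(2k)$.
\end{lemma}
\begin{proof}
Fix $i,j$. Let $U=V_i-V_j$ and $c=1/(4\beta\sqrt d)$. Since $c\|\nabla^2U\|_{\mathrm{op}}\le1/(2\sqrt d)$, the maps $x\mapsto x\pm c\nabla U(x)$ are $C^1$ diffeomorphisms of $\R^d$. Hence
\[
\pi_i(x-c\nabla U)\det(I-c\nabla^2U)\qquad\text{and}\qquad\pi_j(x+c\nabla U)\det(I+c\nabla^2U)
\]
are probability densities. By Cauchy--Schwarz, their geometric mean has integral at most $1$. The product of the determinants is $\det(I-c^2(\nabla^2U)^2)\ge(1-\frac1{4d})^d\ge\frac34$. By smoothness,
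\[
V_i(x-c\nabla U)+V_j(x+c\nabla U)\le V_i(x)+V_j(x)-c(1-\beta c)|\nabla U|^2,
\]
and $1-\beta c\ge\frac34$. Setting $Z_{ij}=\frac{3c}8|\nabla V_i-\nabla V_j|^2$, we conclude that
\[
\int\sqrt{\pi_i\pi_j}\,e^{Z_{ij}}\,dx\le\frac2{\sqrt3}<2.
\]

Draw $X\sim\pi$, then draw $i,j$ independently from $r(X)$, and let $Z=Z_{ij}(X)$. Since $\pi r_ir_j\le\pi\sqrt{r_ir_j}=\sqrt{w_iw_j\pi_i\pi_j}$,
\[
\E e^Z\le2\Big(\sum_i\sqrt{w_i}\Big)^2\le2k.
\]
So $\Pr(Z>\ln(2k)+z)\le e^{-z}$, which gives $(\E Z^2)^{1/2}\le\ln(2k)+\sqrt2$. Next,
\[
\|\Sigma(x)\|_F\le\Tr\Sigma(x)=\frac12\sum_{i,j}r_ir_j|\nabla V_i-\nabla V_j|^2=\frac{16}3\beta\sqrt d\;\E[Z\mid X=x].
\]
By \eqref{e:hess}, the triangle inequality and Jensen's inequality,
\[
\big(\E_\pi\|\nabla^2V\|_F^2\big)^{1/2}\le\beta\sqrt d\,\Big(1+\frac{16}3\big(\ln(2k)+\sqrt2\big)\Big)\le18\beta\sqrt d\,\ln(2k).\qedhere
\]
\end{proof}

\end{document}
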